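\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\Ilm}{I_{\mathrm{LM}}}
\newcommand{\Clm}{C_{\mathrm{LM}}}
\newcommand{\Cm}{C_{\mathrm{M}}}
\newcommand{\Var}{\operatorname{Var}}

\title{The Mismatch Capacity of Binary-Input Channels \\ to Within a Constant Factor, for Each Fixed Positive Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

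\begin{document}

\maketitle

\begin{abstract}
Balakirsky (1995) claimed that the LM rate $\Clm$ equals the mismatch capacity of every binary-input discrete memoryless channel. The claim was refuted in 2015, and errors in its proof were recently located (Scarlett, 2026), leaving the question of what should replace it. In this paper, we determine the mismatch capacity of every binary-input discrete memoryless channel with a strictly positive decoding metric, up to a multiplicative constant that depends on the metric but not on the channel. Up to such constants, we show that (i) the capacity is obtained by \emph{integrating} the LM rate over the log-odds of the input distribution, rather than maximizing it; (ii) it has a closed form in terms of the range, conditional means, and conditional variances of the log-metric; and (iii) it is at most $\Clm\log(e/\Clm)$, which is the best possible bound in terms of $\Clm$ whenever $q(1,y)/q(0,y)$ takes at least three values. The main ingredient is a new converse for arbitrary codes.
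\end{abstract}

\section{Introduction}

In mismatched decoding, the codebook may be designed freely but the receiver must use a prescribed metric \cite{Survey}. The highest rate of reliable communication, the mismatch capacity $\Cm$, is unknown in general. Constant-composition random coding achieves the LM rate $\Clm$ \cite{CK,Hui}, and for twenty years the binary-input case was considered closed by Balakirsky's claim that $\Cm=\Clm$ \cite{Balakirsky}.

Scarlett \emph{et al.}~\cite{Counter} refuted this claim with an example in which superposition coding gains about $0.8\%$ over the LM rate. They asked to what extent the converse remains valid, and whether some valid converse between the LM rate and the matched capacity can be recovered. Scarlett \cite{Diagnosis} has since shown that Balakirsky's permutation lemma is false, as is the proposition that restricts attention to competing codewords with a ``typical'' empirical behavior. This makes a local repair unlikely, and leaves open whether the LM rate controls the binary-input mismatch capacity in any quantitative sense.

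In this paper, we show that it does. For each fixed strictly positive metric, the following hold for all binary-input discrete memoryless channels (DMCs), up to constant factors that depend only on the metric:
\begin{itemize}
\item[(i)] Balakirsky's formula becomes correct once its maximum is replaced by an integral. That is, in place of $\Cm=\max_p\Ilm(p)$, where $p$ is the fraction of ones, we have
\begin{equation}
\Cm\asymp\int_0^1\Ilm(p)\,\frac{dp}{p(1-p)}. \label{eq:intro}
\end{equation}
\item[(ii)] When it is positive, the capacity equals the squared mean gap of the log-metric divided by the \emph{logarithmic mean} of its two (regularized) conditional variances. The LM rate corresponds to their arithmetic mean.
\item[(iii)] The capacity is at most $\Clm\log(e/\Clm)$. The logarithm cannot be reduced unless the metric only distinguishes two classes of outputs.
\end{itemize}
These results are stated in Section \ref{sec:main}. The main contribution is the converse in Section \ref{sec:converse}, which applies to arbitrary codes. It gives the correct order even for channels on which the existing single-letter upper bounds are as large as the square root of the LM rate (Section \ref{sec:example}). The matching achievability result in Section \ref{sec:ach} uses standard tools. We do not determine the capacity exactly, and our constants are far from optimized.

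\subsection{Problem Setup}

{\bf Channel, metric, and capacity.} Let $W=\{W_x(y)\}$ be a DMC from $\{0,1\}$ to a finite alphabet $\cY$. Throughout, the metric satisfies $q(x,y)>0$ for all $(x,y)$, which corresponds to the bounded distortion measures of \cite{Balakirsky}. The channel may have zero entries. The decoder selects the codeword maximizing $\prod_i q(x_i,y_i)$, or equivalently
\begin{equation}
\sum_{i=1}^n x_i\,z(y_i),\qquad\text{where}\quad z(y)=\log\frac{q(1,y)}{q(0,y)}, \label{eq:score}
\end{equation}
and a tie is an error. The mismatch capacity $\Cm$ is the supremum of the rates of code sequences whose maximal error probability tends to zero.

{\bf The LM rate.} For $P=(1-p,p)$, define
\begin{equation}
\Ilm(p)=\min_{\substack{V:\,PV=PW,\\ \E_{P\times V}[\log q]\ge\E_{P\times W}[\log q]}}I(P,V),\qquad \Clm=\max_p\Ilm(p), \label{eq:LM}
\end{equation}
where $PV$ and $PW$ denote output distributions.

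{\bf Parameters of the metric and the channel.} Let $\cZ=\{z(y):y\in\cY\}$. We assume $|\cZ|\ge2$, since otherwise the decoder ignores the output. Let $B=\max\cZ-\min\cZ$, and let $b$ be the smallest distance between two distinct elements of $\cZ$. Let $\mu_x$ and $\sigma_x^2$ be the mean and variance of $Z=z(Y)$ when $Y\sim W_x$, and set
\begin{equation}
\Delta=\mu_1-\mu_0,\qquad s_x=\sigma_x^2+B\Delta\quad(x=0,1).
\end{equation}
If $\Delta\le0$, then the channel $V$ with both rows equal to $PW$ is feasible in \eqref{eq:LM}, so $\Clm=0$. Csisz\'ar and Narayan \cite{CN} showed that $\Clm=0$ implies $\Cm=0$. We may therefore restrict attention to $\Delta>0$, and define
\begin{equation}
F=\int_0^1\frac{\Delta^2\,dp}{(1-p)s_0+ps_1}=\Delta^2\,\frac{\log s_1-\log s_0}{s_1-s_0},\qquad G=\frac{\Delta^2}{\max\{s_0,s_1\}}, \label{eq:FG}
\end{equation}
with $F=G$ when $s_0=s_1$.

{\bf Other notation.} Logarithms are natural, $\log^+=\max\{0,\log\}$, and $h(\cdot)$ and $d(\cdot\|\cdot)$ are the binary entropy and divergence. For non-negative $f$ and $g$, we write $f\lesssim g$ if $f\le Kg$ for a constant $K$ that depends \emph{only on the ratio $B/b$}, and $f\asymp g$ if both $f\lesssim g$ and $g\lesssim f$. Such constants do not depend on $W$ or $|\cY|$. Binary vectors are identified with their supports in $\{1,\dotsc,n\}$.

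\subsection{Related Work}

The closest works are the claimed converse \cite{Balakirsky}, its refutation and diagnosis \cite{Counter,Diagnosis}, and the genie-based upper bound of \cite{Genie}. The monograph \cite{Survey} covers the wider literature.

{\bf Achievable rates.} The LM rate can be improved by coding over product alphabets \cite{CN} and by multi-user ensembles \cite{Lapidoth}, including superposition coding \cite{SC1,SC2}. We use a superposition code with many layers whose weights decay geometrically, in the spirit of the power allocation for sparse superposition codes in \cite{JB}.

{\bf Converse results.} Besides the positivity criterion above, it was shown in \cite{CN} that $\Cm=\Clm$ when both alphabets are binary. Single-letter upper bounds were given by Asadi Kangarshahi and Guill\'en i F\`abregas \cite{KG}, and were strengthened by Somekh-Baruch \cite{Genie}. Multi-letter formulas are available for maximum-metric decoding \cite{General} and for stochastic decoding \cite{Molina}, but they do not give explicit estimates such as \eqref{eq:intro}.

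{\bf Sources of the proof techniques.} As in \cite{Genie}, our competing codeword is one that an auxiliary receiver confuses with the transmitted codeword. Revealing a sparse random set of coordinates is known as pinning \cite{Montanari}, and resampling from the posterior of a planted random set also underlies the proof of the spread lemma in \cite{Spread}. Lemma \ref{lem:tilt} is a form of Sudakov minoration, and Lemma \ref{lem:halving} is the usual summation over scales; see \cite{Zadik,LiuZadik} for Bayesian approaches to such inequalities. Those results concern noise whose distribution is fixed. Here the noise distribution depends on the transmitted codeword, and this is the difficulty addressed by Lemmas \ref{lem:pins} and \ref{lem:key}.

\section{Main Results} \label{sec:main}

\subsection{The Capacity and the Corrected Converse}

\begin{theorem} \label{thm:main}
For every strictly positive metric $q$, there is a constant $K_q$, depending only on $B/b$, such that every binary-input DMC with $\Delta>0$ satisfies
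\begin{equation}
\frac{F}{6000}\le\Cm\le K_qF. \label{eq:main}
\end{equation}
For channels with $\min\{\sigma_0^2,\sigma_1^2\}\ge4B\Delta$, the upper bound holds with an absolute constant in place of $K_q$.
\end{theorem}

To express this in terms of the LM rate, we use the following estimates, proved in Appendix \ref{app:LM}.

\begin{lemma} \label{lem:LM}
If $\Delta>0$, then $\Clm\asymp G$ and $\int_0^1\frac{\Ilm(p)}{p(1-p)}\,dp\asymp F$.
\end{lemma}

Since $\max\{1,\log u\}\le\frac{u\log u}{u-1}\le1+\log u$ for $u>1$, we also have
\begin{equation}
G\max\Big\{1,\Big|\log\frac{s_1}{s_0}\Big|\Big\}\le F\le G\Big(1+\Big|\log\frac{s_1}{s_0}\Big|\Big). \label{eq:FvsG}
\end{equation}

\begin{theorem} \label{thm:LM}
For every strictly positive metric and every binary-input DMC with $\Delta>0$, we have
\begin{equation}
\Cm\asymp\int_0^1\frac{\Ilm(p)}{p(1-p)}\,dp\asymp\Clm\Big(1+\Big|\log\frac{s_1}{s_0}\Big|\Big)\lesssim\Clm\log\frac{e}{\Clm}, \label{eq:corrected}
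\end{equation}
with implied constants depending only on $B/b$.
\end{theorem}
\begin{proof}
The two $\asymp$ statements follow from Theorem \ref{thm:main}, Lemma \ref{lem:LM}, and \eqref{eq:FvsG}. Since $\Delta\le B$, we have $\min\{s_0,s_1\}\ge\Delta^2$, and hence $|\log(s_1/s_0)|\le\log(1/G)$. The last step then follows from $G\asymp\Clm$.
\end{proof}

Thus, for a fixed metric, Balakirsky's converse holds up to a constant factor on a family of channels with $\Delta>0$ if and only if $s_1/s_0$ stays bounded away from zero and infinity on that family.

\subsection{Sharpness and Comparison with Existing Bounds} \label{sec:example}

{\bf The last inequality in \eqref{eq:corrected}.} If $|\cZ|=2$, then merging outputs with equal values of $z$ gives a binary-output channel with the same $\Cm$ and $\Clm$, so $\Cm=\Clm$ by \cite{CN}. Otherwise, take $z_-<z_\circ<z_+$ in $\cZ$ and $\Delta\in(0,b/2]$. Let $Z=z_\circ$ under input $0$, and let $Z\in\{z_-,z_+\}$ with mean $z_\circ+\Delta$ under input $1$. Then $\sigma_0=0$ and $\sigma_1^2=(z_+-\mu_1)(\mu_1-z_-)\asymp B^2$, so
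\begin{equation}
\Clm\asymp\frac{\Delta^2}{B^2},\qquad \Cm\asymp\frac{\Delta^2}{B^2}\log\frac{B}{\Delta}. \label{eq:example}
\end{equation}
Letting $\Delta\to0$ shows that the bound is attained for every metric with $|\cZ|\ge3$, including the metric used in \cite{Counter,Diagnosis}.

{\bf Existing upper bounds.} The bound of \cite[Theorem 1]{Genie}, which improves on \cite{KG}, has the form $\max_P\min I(X;Y')$. The minimum is over auxiliary outputs $Y'$ which satisfy, in particular,
\[
\E[Z|X=1,Y'=y']\le\E[Z|X=0,Y'=y']
\]
whenever $y'$ is possible under both inputs. For the channels in \eqref{eq:example}, the right-hand side equals $z_\circ$. Hence, under input $1$, the output $Y'$ must with probability at least $\Delta/B$ take a value that is impossible under input $0$. Taking $P$ uniform shows that this bound is at least $\frac{\Delta}{2B}\log2$, which is of order $\sqrt{\Clm}$.

{\bf Dependence on the metric.} The constant $K_q$ in \eqref{eq:main} cannot be absolute for all channels. For $M\ge1$, let $Z=0$ under input $0$. Under input $1$, let $Z=-M$ with probability $\frac1{8M}$, and $Z=1$ otherwise. Then $F\le\Delta/B\to0$ as $M\to\infty$. On the other hand, the Gilbert--Varshamov argument gives codes of weight $n/2$ and fixed positive rate with $|\bx\setminus\bx'|\ge n/5$ for all distinct codewords. These codes are reliable for every $M$, because the occurrences of $-M$ reduce any difference of scores by at most $n/8+o(n)$ with high probability.

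\subsection{Normalization and Three Regimes} \label{sec:regimes}

Scaling $z$ by a positive constant changes neither the decoder nor $F$, $G$, and $B/b$. Interchanging the two inputs preserves $\Delta$ and swaps $\sigma_0$ and $\sigma_1$. In the rest of the paper, we therefore assume
\begin{equation}
B=1,\qquad 0<\Delta\le1,\qquad \sigma_0\le\sigma_1,
\end{equation}
so that $G=\Delta^2/s_1$ and implied constants depend only on $b\in(0,1]$. When $\sigma_1>0$, we write $r=\Delta^2/\sigma_1^2$. We distinguish three regimes:
\begin{itemize}
\item {\bf Case I (both inputs are noisy):} $\sigma_0^2\ge4\Delta$.
\item {\bf Case II (neither input is noisy):} $\sigma_0^2<4\Delta$ and $\sigma_1^2\le32\Delta/b^3$.
\item {\bf Case III (only input 1 is noisy):} $\sigma_0^2<4\Delta$ and $\sigma_1^2>32\Delta/b^3$.
\end{itemize}
Let $z^*$ be an element of $\cZ$ closest to $\mu_0$. Every other element is at distance at least $b/2$ from $\mu_0$, and
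\begin{equation}
z\in\cZ,\ z>z^*\quad\Longrightarrow\quad z\ge\mu_0+b/2. \label{eq:above}
\end{equation}
Define $\pi=\Pp[Z>z^*|X=1]$.

\begin{lemma} \label{lem:regimes}
In Case II, we have $F\asymp G\asymp\Delta$, and $I(X;Z)\lesssim\Delta\,h(p)$ when $\Pp[X=1]=p$. In Case III, we have $\pi\ge b\sigma_1^2/4>8\Delta/b$.
\end{lemma}
\begin{proof}
Let $\epsilon_x=\Pp[Z\ne z^*|X=x]$. In both cases, Chebyshev's inequality gives $\epsilon_0\le16\Delta/b^2$. Moreover, $|\mu_0-z^*|\le\epsilon_0$.

In Case II, we have $\Delta\le s_0\le s_1\lesssim\Delta$, which gives the first claim. Since $|\mu_1-z^*|\le\min\{1,\Delta+\epsilon_0\}$, we also have
\[
b^2\epsilon_1\le\sigma_1^2+(\mu_1-z^*)^2\le\sigma_1^2+\Delta+\epsilon_0 .
\]
Thus $\epsilon:=\max\{\epsilon_0,\epsilon_1\}\lesssim\Delta$. The channel from $X$ to $Z$ can be simulated from an erasure channel that reveals $X$ with probability $\epsilon$, so $I(X;Z)\le\epsilon h(p)$.

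In Case III, we have $\sigma_1^2\le\epsilon_1$ and
\[
-\epsilon_0\le\mu_1-z^*\le\pi-b(\epsilon_1-\pi)\le2\pi-b\sigma_1^2 .
\]
Since $\epsilon_0\le16\Delta/b^2<b\sigma_1^2/2$, it follows that $\pi\ge b\sigma_1^2/4>8\Delta/b^2\ge8\Delta/b$.
\end{proof}

\section{Proof of the Converse} \label{sec:converse}

Fix a sequence of codes $\cC_n$ with error probabilities $P_{\rm e}^{(n)}\to0$, and let $\bX$ be uniform on $\cC_n$. For large $n$ the codewords are distinct, so $H(\bX)=\log|\cC_n|$. Let $A_\theta\subseteq\bX$ contain each one of $\bX$ independently with probability $\theta$. We call its elements \emph{pins}. In Cases I and III, the proof follows the decomposition
\begin{equation}
\log|\cC_n|=\underbrace{I(\bX;A_\theta)}_{\text{Sections \ref{sec:pins}--\ref{sec:key}}}+\underbrace{H(\bX|A_\theta)}_{\text{Section \ref{sec:completion}}}. \label{eq:plan}
\end{equation}
Roughly speaking, we show that for a reliable code, each doubling of $\theta$ reveals only $O(nr)$ further nats, and that little entropy remains after about $\log(s_1/s_0)$ doublings.

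\subsection{Coupling the Output to a Competing Codeword}

By \emph{side information}, we mean any finite-valued random variable $U$ jointly distributed with $\bX$. A \emph{replica} of $\bX$ given $U$ is a codeword $\bX'$ such that $\bX$ and $\bX'$ are conditionally i.i.d.~given $U$. Define
\begin{equation}
v(U)=\frac1n\sum_{i=1}^n\E[\Var(X_i|U)]=\frac1n\E|\bX\setminus\bX'|=\frac1n\E|\bX'\setminus\bX|\in[0,1/4].
\end{equation}
Since $\min\{u,1-u\}\le2u(1-u)$ and $h$ is concave, we have
\begin{equation}
H(\bX|U)\le\sum_{i=1}^nH(X_i|U)\le n\,h(2v(U)). \label{eq:Hv}
\end{equation}

We use the reliability of the code through a single inequality. Let $\delta_n=P_{\rm e}^{(n)}\max_y|z(y)|+1/n$, which tends to zero. Suppose that $(\bX,\bX',\bY)$ is \emph{any} triple in which $\bY$ has conditional distribution $W^n(\cdot|\bX)$ given $\bX$, and $\bX'\in\cC_n$. Under correct decoding, the score \eqref{eq:score} of $\bX'$ is at most that of $\bX$. Hence
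\begin{equation}
\E\Big[\sum_{i=1}^n(X_i'-X_i)z(Y_i)\Big]\le n\delta_n. \label{eq:reliable}
\end{equation}
The next lemma biases the output toward $\bX'$ while leaving its distribution given $\bX$ exactly unchanged. Unlike \cite{Balakirsky}, it requires no typicality property of the competing codeword.

\begin{lemma} \label{lem:tilt}
Let $\bX'$ be a replica of $\bX$ given $U$, suppose that $v=v(U)\ge\delta_n/\Delta$, and let $t\in(0,1]$. There is a random sequence $\bY\in\cY^n$, conditionally independent of $U$ given $(\bX,\bX')$, such that $m_i=\Pp[X_i'=1|\bX,Y_1,\dotsc,Y_{i-1}]$ satisfies
\begin{equation}
\sum_{i=1}^n\E\big[\sigma_{X_i}^2m_i(1-m_i)\big]\le\frac{2n\Delta v}{t},\qquad\text{and}\qquad I(\bX';\bY|\bX)\le2nt\Delta v. \label{eq:tilt}
\end{equation}
\end{lemma}
\begin{proof}
Generate the outputs in order. Given $(U,\bX,\bX',Y_1,\dotsc,Y_{i-1})$, draw $Y_i$ from
\begin{equation}
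W_{X_i}(y)\Big(1+t\,(X_i'-m_i)\big(z(y)-\mu_{X_i}\big)\Big). \label{eq:kernel}
\end{equation}
This sums to one, and is non-negative since $|z(y)-\mu_x|\le1$. By the definition of $m_i$, the distribution of $Y_i$ given only $(\bX,Y_1,\dotsc,Y_{i-1})$ is $W_{X_i}$. Hence \eqref{eq:reliable} applies.

Let $\Gamma$ denote the sum in \eqref{eq:tilt}. Under \eqref{eq:kernel}, the mean of $z(Y_i)$ is $\mu_{X_i}+t(X_i'-m_i)\sigma_{X_i}^2$. Given $(\bX,Y_1,\dotsc,Y_{i-1})$, the mean of $(X_i'-X_i)(X_i'-m_i)$ is $m_i(1-m_i)$. The left-hand side of \eqref{eq:reliable} therefore equals
\[
nv\mu_0-nv\mu_1+t\Gamma=-n\Delta v+t\Gamma,
\]
and so $t\Gamma\le n(\Delta v+\delta_n)\le2n\Delta v$. Finally, $I(\bX';Y_i|\bX,Y_1,\dotsc,Y_{i-1})$ is the average divergence of \eqref{eq:kernel} from $W_{X_i}$. Bounding it by the $\chi^2$-divergence and summing over $i$ gives $I(\bX';\bY|\bX)\le t^2\Gamma$.
\end{proof}

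When both inputs are noisy, $\bY$ is informative about every coordinate of $\bX'$, and the lemma can be iterated.

\begin{lemma} \label{lem:halving}
In Case I, if $\delta_n\le\Delta/4$, then any side information $U$ satisfies
\begin{equation}
\frac1nH(\bX|U)\le16\,\frac{\Delta^2}{\sigma_0^2}\,v(U)+h(2\delta_n/\Delta). \label{eq:halving}
\end{equation}
\end{lemma}
\begin{proof}
If $v=v(U)\ge\delta_n/\Delta$, apply Lemma \ref{lem:tilt} with $t=4\Delta/\sigma_0^2$. View $U'=(U,\bX,\bY)$ as side information for the uniformly distributed codeword $\bX'$. Since $\sigma_{X_i}\ge\sigma_0$, we have
\[
v(U')\le\frac1n\sum_{i=1}^n\E[m_i(1-m_i)]\le\frac v2.
\]
Moreover, $I(\bX';\bX|U)=0$ and $I(U;\bY|\bX,\bX')=0$, so
\[
H(\bX|U)-H(\bX'|U')=I(\bX';\bY|\bX,U)\le I(\bX';\bY|\bX)\le8n\frac{\Delta^2}{\sigma_0^2}v.
\]
Repeat this step until $v<\delta_n/\Delta$, sum the geometric series, and apply \eqref{eq:Hv} to the remaining entropy.
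\end{proof}

With trivial $U$, this gives $\Cm\le4\Delta^2/\sigma_0^2$, which involves the \emph{smaller} variance. The larger variance only provides information about $\bX'$ on the ones of $\bX$, that is, about the difference set $D=\bX\setminus\bX'$.

\begin{lemma} \label{lem:approx}
In the setting of Lemma \ref{lem:tilt}, suppose that $\sigma_1>0$ and $\eta\ge4\Delta/\sigma_1^2$. There is a random set $\wh D\subseteq\bX$, conditionally independent of $U$ given $(\bX,\bX')$, such that
\begin{equation}
\E|\wh D\,\triangle\,D|\le\eta\,nv,\qquad I(\bX';\wh D|\bX)\le\frac{8nrv}{\eta}.
\end{equation}
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:tilt} with $t=4\Delta/(\eta\sigma_1^2)$, and set $\wh D=\{i:X_i=1,\ m_i<1/2\}$. Then
\[
\E|\wh D\,\triangle\,D|=\sum_{i}\E[X_i\min\{m_i,1-m_i\}]\le2\sum_i\E[X_im_i(1-m_i)]\le\frac{4n\Delta v}{t\sigma_1^2}=\eta nv.
\]
The second claim follows from \eqref{eq:tilt}, since $\wh D$ is a function of $(\bX,\bY)$.
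\end{proof}

\subsection{Two Estimates on the Location of the Pins} \label{sec:pins}

The ones of $\bX$ are not a uniformly random set of coordinates, so a short description of $D$ need not say much about $\bX'$ as a whole. We will instead show that it says a great deal about the \emph{pins}, which all lie in $\bX\cap\bX'=\bX\setminus D$.

In this subsection, $\theta\in(0,1/2]$, $A=A_\theta$, and $\bX'$ is a replica of $\bX$ given $A$. The first estimate shows that the pins cannot hide among the approximation errors of Lemma \ref{lem:approx}, even though those errors may far outnumber them.

\begin{lemma} \label{lem:pins}
If a random set $S$ is conditionally independent of $A$ given $(\bX,\bX')$, then
\begin{equation}
\E|A\cap S|\le4\theta\sqrt{n\,\E|S\cap\bX\cap\bX'|}.
\end{equation}
\end{lemma}
\begin{proof}
Let $A_{\sim i}=A\setminus\{i\}$ and $p_i=\Pp[X_i=1|A_{\sim i}]$, so that $\Pp[i\in A|A_{\sim i}]=\theta p_i$. The joint distribution of $(\bX,\bX',A)$ is
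\[
\frac{\Pp[\bx]\,\Pp[\bx']\,\Pp[a|\bx]\,\Pp[a|\bx']}{\Pp[a]}.
\]
Fix $(\bx,\bx',a_{\sim i})$ of positive probability. We can only have $i\in a$ if $x_i=x_i'=1$. In that case, the ratio between the probabilities with $i\in a$ and with $i\notin a$ is
\[
\frac{\theta^2/(\theta p_i)}{(1-\theta)^2/(1-\theta p_i)}\le\frac{4\theta}{p_i}.
\]
Hence $\Pp[i\in A|\bX,\bX',A_{\sim i}]\le4\theta X_iX_i'/p_i$ whenever $p_i>0$. By assumption, further conditioning on $S$ does not change this probability. For any $u>0$, we deduce that
\[
\Pp[i\in A\cap S]\le\Pp[i\in A,\,p_i\le u]+\Pp[i\in A\cap S,\,p_i>u]\le\theta u+\frac{4\theta}{u}\Pp[i\in S\cap\bX\cap\bX'].
\]
Summing over $i$ and optimizing over $u$ completes the proof.
\end{proof}

The second estimate states that a set containing unusually many, or unusually few, pins must be informative about them.

\begin{lemma} \label{lem:DV}
For any random set $S\subseteq\bX$ and any $\lambda\in\mathbb{R}$,
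\begin{equation}
\lambda\,\E|A\cap S|\le I(A;S|\bX)+\theta(e^\lambda-1)\,\E|S|. \label{eq:DV}
\end{equation}
\end{lemma}
\begin{proof}
Condition on $(\bX,S)$, and apply the variational inequality $\E_P[g]\le D(P\|Q)+\log\E_Q[e^g]$ \cite[Theorem 4.6]{PW} with $P=P_{A|\bX,S}$, $Q=P_{A|\bX}$, and $g=\lambda|A\cap S|$. Under $Q$, the elements of the fixed set $S$ are pinned independently, so
\[
\log\E_Q[e^g]=|S|\log\big(1+\theta(e^\lambda-1)\big)\le|S|\,\theta(e^\lambda-1).
\]
Averaging over $(\bX,S)$ gives \eqref{eq:DV}.
\end{proof}

\subsection{The Information Revealed by the Pins} \label{sec:key}

Let $\phi(u)=u\log(1/u)$, which is increasing on $[0,1/4]$. The following is the central step of the converse.

\begin{lemma} \label{lem:key}
Suppose that $\sigma_1>0$ and $\theta\in(0,1/2]$. If $v=v(A_\theta)$ satisfies $v\ge1024\Delta/\sigma_1^2$ and $v\ge\delta_n/\Delta$, then
\begin{equation}
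\theta\,\phi(v)\le30000\,r.
\end{equation}
\end{lemma}

The proof approximates $D$ at two resolutions. The coarse approximation carries too little information to avoid the pins, whereas the fine one is accurate enough that it must avoid most of them. Their difference is then a small set containing many pins. (A single resolution would only give $\theta v=O(r)$, which would cost an extra logarithm in Theorem \ref{thm:main}.)

\begin{proof}
Apply Lemma \ref{lem:approx} with $U=A=A_\theta$, once with $\eta_1=v/256$ and once with $\eta_2=\sqrt v/16$. This is allowed since $\eta_2\ge\eta_1\ge4\Delta/\sigma_1^2$. Generate the resulting sets so that $\wh D_1$, $\wh D_2$, and $A$ are conditionally independent given $(\bX,\bX')$. By data processing and $v\le1/4$, we have
\begin{align}
I(A;\wh D_2|\bX)&\le I(\bX';\wh D_2|\bX)\le128\,nr\sqrt v, \label{eq:I2}\\
I(A;\wh D_1,\wh D_2|\bX)&\le I(\bX';\wh D_1|\bX)+I(\bX';\wh D_2|\bX)\le2112\,nr. \label{eq:I12}
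\end{align}

{\bf The fine set contains few pins.} We have $\wh D_1\cap\bX\cap\bX'=\wh D_1\setminus D$, which has expected size at most $nv^2/256$. Lemma \ref{lem:pins} gives
\begin{equation}
\E|A\cap\wh D_1|\le0.25\,\theta nv. \label{eq:fine}
\end{equation}

{\bf The coarse set contains many pins.} Since $\eta_2\le1/32$, we have $\E|\wh D_2|\ge\frac{31}{32}nv$. Lemma \ref{lem:DV} with $\lambda=-1$, together with \eqref{eq:I2} and $\frac{31}{32}(1-e^{-1})>0.6$, gives
\begin{equation}
\E|A\cap\wh D_2|\ge0.6\,\theta nv-128\,nr\sqrt v. \label{eq:coarse}
\end{equation}

{\bf The difference of the two sets.} Let $S=\wh D_2\setminus\wh D_1\subseteq(\wh D_2\setminus D)\cup(D\setminus\wh D_1)$. Then
\[
\E|S|\le(\eta_1+\eta_2)nv\le\frac{nv^{3/2}}8,\qquad \E|A\cap S|\ge0.35\,\theta nv-128\,nr\sqrt v,
\]
where the second bound uses \eqref{eq:fine}--\eqref{eq:coarse}. Lemma \ref{lem:DV} with $e^\lambda=v^{-1/2}$, together with \eqref{eq:I12}, now yields
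\[
\frac12\log\frac1v\cdot\big(0.35\,\theta v-128\,r\sqrt v\big)\le2112\,r+\frac{\theta v}8 .
\]
We have $\sqrt v\log(1/v)\le2/e$, and $v/8\le0.1\,\phi(v)$ because $v\le1/4$. Hence $0.075\,\theta\phi(v)\le2160\,r$, which proves the lemma.
\end{proof}

We now sum over the scales of $\theta$.

\begin{lemma} \label{lem:sum}
There is an absolute constant $c$ such that, if $\sigma_1>0$ and $n$ is sufficiently large, then for all $\theta\in(0,1/2]$,
\begin{equation}
\frac1nI(\bX;A_\theta)+\theta\,v(A_\theta)\le c\,\Big(1+\frac\theta\Delta\Big)\,r\,\Big(1+\log^+\frac\theta r\Big). \label{eq:sum}
\end{equation}
\end{lemma}
\begin{proof}
Let $v_*=\min\{1024\Delta/\sigma_1^2,1/4\}$, and take $n$ large enough that $\delta_n\le\Delta v_*$. Using Lemma \ref{lem:key} when $v(A_\theta)>v_*$, and the monotonicity of $\phi$ otherwise, we obtain
\begin{equation}
\theta\,v(A_\theta)\le\theta\,\phi(v(A_\theta))\le30000\,r+\theta\,\phi(v_*)\qquad\text{for all }\theta\in(0,1/2]. \label{eq:allv}
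\end{equation}

Let $J(\theta)=\frac1nI(\bX;A_\theta)$, which is non-decreasing since pins can be discarded at random. Pinning can be simulated from an erasure channel that reveals each coordinate with probability $\theta$. In particular, $J(\theta)\le\theta\log2$. The union of two conditionally independent copies $A,A'$ of $A_\theta$ is a set of pins of density $2\theta-\theta^2\ge3\theta/2$. Hence, by \eqref{eq:Hv} and the bound $h(2u)\le2u\log\frac{e}{2u}\le3\phi(u)$ for $u\le1/4$,
\begin{equation}
J(3\theta/2)-J(\theta)\le\frac1nI(\bX;A'|A)\le\frac\theta n\sum_{i=1}^nH(X_i|A)\le3\theta\,\phi(v(A_\theta)). \label{eq:step}
\end{equation}

Let $\theta_j=(2/3)^j\theta$, and let $k\ge0$ be the smallest index with $\theta_k\le r$, so that $k\le1+3\log^+(\theta/r)$. Applying \eqref{eq:allv}--\eqref{eq:step} at $\theta_1,\dotsc,\theta_k$ gives
\[
J(\theta)\le r+90000\,rk+6\theta\,\phi(v_*).
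\]
Finally, since $\theta v_*\le1024\,r\theta/\Delta$, we have
\[
\theta\,\phi(v_*)=\theta v_*\log\frac\theta r+\theta v_*\log\frac{r}{\theta v_*}\le1024\,\frac\theta\Delta\,r\log^+\frac\theta r+r .
\]
The last two bounds and \eqref{eq:allv} give \eqref{eq:sum}.
\end{proof}

\subsection{Completion of the Argument} \label{sec:completion}

We prove the upper bound in Theorem \ref{thm:main} in each regime of Section \ref{sec:regimes}.

{\bf Case I.} Take $\theta=\Delta^2/\sigma_0^2\le\Delta/4$, so that $\theta/r=\sigma_1^2/\sigma_0^2$. By \eqref{eq:plan} and Lemmas \ref{lem:halving} and \ref{lem:sum},
\[
\frac1n\log|\cC_n|\le\frac1nI(\bX;A_\theta)+16\,\theta\,v(A_\theta)+o(1)\le20c\,r\Big(1+\log\frac{\sigma_1^2}{\sigma_0^2}\Big)+o(1).
\]
Since $\sigma_x^2\le s_x\le\frac54\sigma_x^2$, it follows from \eqref{eq:FvsG} that $\Cm$ is at most an absolute constant times $F$. This also proves the last sentence of Theorem \ref{thm:main}.

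{\bf Case II.} The decoder only uses $z(Y_1),\dotsc,z(Y_n)$. The ordinary channel coding converse and Lemma \ref{lem:regimes} give $\Cm\le\max_pI(X;Z)\lesssim\Delta\asymp F$.

{\bf Case III.} Take $\theta=4\Delta/b$, so that $\theta<\pi/2\le1/2$ by Lemma \ref{lem:regimes}. We claim that $H(\bX|A_\theta)=o(n)$.

Draw $\bY$ from $W^n(\cdot|\bX)$, and place each $i$ with $X_i=1$ and $z(Y_i)>z^*$ in a set $A$ independently with probability $\theta/\pi$. Then $(\bX,A)$ has the same distribution as $(\bX,A_\theta)$. By \eqref{eq:above}, the pins remove enough large values of $Z$ to reverse the mean gap:
\[
\E[z(Y_i)-\mu_0\,|\,X_i=1,\,i\notin A]\le\frac{\Delta-\theta b/2}{1-\theta}\le-\Delta .
\]
Let $\bX'$ be a replica given $A$, conditionally independent of $(\bX,\bY)$ given $A$. Given $(\bX,\bX',A)$, the mean of $z(Y_i)-\mu_0$ is zero for $i\in\bX'\setminus\bX$. It is at most $-\Delta$ for $i\in\bX\setminus\bX'$, since such an $i$ is not a pin. As $\E[X_i']=\E[X_i]$, inequality \eqref{eq:reliable} gives
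\[
n\delta_n\ge\E\Big[\sum_{i=1}^n(X_i'-X_i)\big(z(Y_i)-\mu_0\big)\Big]\ge n\Delta\,v(A_\theta),
\]
and the claim follows from \eqref{eq:Hv}.

By \eqref{eq:plan} and Lemma \ref{lem:sum}, we conclude that
\[
\Cm\le c\Big(1+\frac4b\Big)\,r\,\Big(1+\log\frac{4\sigma_1^2}{b\Delta}\Big)\lesssim G\Big(1+\log\frac{s_1}{s_0}\Big)\le2F,
\]
where we used $s_0\le5\Delta$, $\sigma_1^2\le s_1\le2\sigma_1^2$, and \eqref{eq:FvsG}. \qed

\section{Proof of Achievability} \label{sec:ach}

{\bf The code.} Define
\[
L=1+\Big\lfloor\log_4\frac{s_1}{s_0}\Big\rfloor,\qquad w_j=4^{-j},\qquad \bar w_j=\sum_{k=j}^Lw_k\le\frac43w_j\le\frac13,\qquad R=\frac{\Delta^2}{2500\,s_1}.
\]
Note that $\Delta\le s_0\le4w_Ls_1$. We take $n$ to be a multiple of $4^L$; other lengths are handled by padding.

The messages are the leaves of a tree of depth $L$ in which each internal node has $\lfloor e^{nR}\rfloor$ children. Each node at depth $j$ is assigned a set of $nw_j$ coordinates, drawn uniformly (with fresh randomness) from those not assigned to its ancestors. The codeword of a leaf is the union $T_1\cup\dotsb\cup T_L$ of the sets on its path. All codewords have the same weight, so the decoder compares the sums of $\wt Z_i=z(Y_i)-\mu_0$ over their supports. We write $\wt Z(T)=\sum_{i\in T}\wt Z_i$.

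{\bf The transmitted codeword.} Let $T_1,\dotsc,T_L$ be the sets on the transmitted path, and let $\Omega_j$ be the complement of $T_1\cup\dotsb\cup T_{j-1}$. Then $|\Omega_j|\ge2n/3$, and $\Omega_j$ contains $n\bar w_j$ transmitted ones. By the law of large numbers, the following hold for all $j$ with probability approaching one:
\begin{gather}
\wt Z(T_j\cup\dotsb\cup T_L)=n\bar w_j\Delta+o(n),\qquad \wt Z(\Omega_j)=n\bar w_j\Delta+o(n), \label{eq:true}\\
\sum_{i\in\Omega_j}\wt Z_i^2\le n(s_0+\bar w_js_1)+o(n)\le\frac{16}3nw_js_1+o(n). \notag
\end{gather}
Thus the values $(\wt Z_i)_{i\in\Omega_j}$ have empirical mean at most $\Delta/2+o(1)$ and, for large $n$, empirical variance at most $9w_js_1$. We condition on such a path and output.

{\bf The competing codewords.} We use Bernstein's inequality \cite[Section 2.8]{BLM}: A sum of $N$ i.i.d.~variables with variance at most $\nu$ and range at most one exceeds its mean by more than $\sqrt{2N\nu u}+u$ with probability at most $e^{-u}$. The same holds for sampling without replacement, which can only decrease the moment generating function \cite[Theorem 4]{Hoeffding}.

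Consider a node at depth $k$ whose path first leaves the transmitted path at depth $j\le k$, and set $\ell=k-j+1$. There are at most $e^{nR\ell}$ such nodes. By symmetry, the set $T_k'$ of each one is marginally a uniform subset of $\Omega_j$ of size $nw_k$. Take $u=2nR\ell$ and apply the union bound. With probability at least $1-L^2e^{-nR}$, all of these nodes, for all $j\le k$, satisfy
\[
\wt Z(T_k')\le\frac{nw_k\Delta}2+6nw_j2^{1-\ell}\sqrt{\ell s_1R}+2nR\ell+o(n).
\]
We sum this over $k=j,\dotsc,L$. We have $\sum_{\ell\ge1}2^{1-\ell}\sqrt\ell\le4$, and
\[
\sum_{\ell=1}^{L-j+1}2\ell\le2\cdot4^{L-j}=\frac{2w_j}{w_L}\le\frac{8w_js_1}{\Delta}.
\]
Hence every codeword that leaves the transmitted path at depth $j$ satisfies
\[
\wt Z(T_j'\cup\dotsb\cup T_L')\le\frac{n\bar w_j\Delta}2+nw_j\Big(24\sqrt{s_1R}+\frac{8s_1R}\Delta\Big)+o(n)\le0.99\,n\bar w_j\Delta+o(n).
\]
By \eqref{eq:true}, its score is strictly below that of the transmitted codeword for large $n$.

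{\bf The rate.} The ensemble-average error probability therefore vanishes. Selecting a good code and removing half of its codewords gives vanishing maximal error at rate $LR$. Since $L(1+\log4)\ge1+\log(s_1/s_0)$, \eqref{eq:FvsG} gives
\[
\Cm\ge LR\ge\frac{F}{2500(1+\log4)}\ge\frac F{6000},
\]
which completes the proof of Theorem \ref{thm:main}. \qed

\section{Conclusion}

Although Balakirsky's converse and its key lemma are false, the function $\Ilm(\cdot)$ does determine the binary-input mismatch capacity up to a constant factor for each fixed strictly positive metric. The capacity is its integral over the log-odds, multi-layer superposition coding is order-optimal, and the gain over the LM rate is at most logarithmic.

Our constants are too large to improve the numerical bounds for the particular channel of \cite{Counter}, and the exact constant in \eqref{eq:example} is not determined here. We have also not treated metrics with zeros or larger input alphabets, nor decided whether $\Cm\le K\,\Clm\log(e/\Clm)$ holds with a constant $K$ independent of the metric.

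\appendix

\section{Proof of Lemma \ref{lem:LM} (Evaluation of the LM Rate)} \label{app:LM}

We use the normalization of Section \ref{sec:regimes}. Fix $p\in(0,1)$, and let $Y\sim PW$ and $Z=z(Y)$. Describing the channel $V$ in \eqref{eq:LM} by the posterior probability $\xi=\xi(Y)\in[0,1]$ of input $1$ gives
\begin{equation}
\Ilm(p)=\min\Big\{\E[d(\xi\|p)]\,:\,\E[\xi]=p,\ \ \E[(\xi-p)Z]\ge p(1-p)\Delta\Big\}. \label{eq:xi}
\end{equation}
Write $s_p=(1-p)s_0+ps_1$ and
\[
\tau^2=\Var(Z)=(1-p)\sigma_0^2+p\sigma_1^2+p(1-p)\Delta^2 .
\]
Then $s_p\le\tau^2+\Delta$ and $2\tau^2+\Delta\le2s_p$.

{\bf Lower bound.} For $|u|\le1$, the variational inequality and the bound $e^w\le1+w+w^2$ (for $|w|\le1$) give
\[
(\xi-p)u\le d(\xi\|p)+\log\big(pe^{(1-p)u}+(1-p)e^{-pu}\big)\le d(\xi\|p)+p(1-p)u^2 .
\]
Substitute $u=t(Z-\E Z)$ with $t=\Delta/(2\tau^2+\Delta)$, and take expectations. This yields
\[
\Ilm(p)\ge p(1-p)(t\Delta-t^2\tau^2)\ge\frac{p(1-p)\Delta^2}{4s_p}.
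\]
Hence $\Clm\ge G/16$, and the integral in the lemma is at least $F/4$.

{\bf Upper bound when $\tau^2\ge\Delta$.} The choice $\xi=p+p(1-p)\frac{\Delta}{\tau^2}(Z-\E Z)$ lies in $[0,1]$ and is feasible in \eqref{eq:xi}. Since $d(\xi\|p)\le\frac{(\xi-p)^2}{p(1-p)}$, we obtain
\begin{equation}
\Ilm(p)\le\frac{p(1-p)\Delta^2}{\tau^2}\le\frac{2p(1-p)\Delta^2}{s_p}\le2G. \label{eq:chi}
\end{equation}
These values of $p$ contribute at most $2F$ to the integral. This settles Case I, where $\tau^2\ge\Delta$ for all $p$.

{\bf Upper bound in Case II.} The choice $\xi=\Pp[X=1|Z]$ is feasible in \eqref{eq:xi}, so Lemma \ref{lem:regimes} gives $\Ilm(p)\le I(X;Z)\lesssim\Delta h(p)$. Both claims follow, since $\frac{h(p)}{p(1-p)}$ is integrable and $F\asymp G\asymp\Delta$.

{\bf Upper bound in Case III.} In view of \eqref{eq:chi}, it remains to treat $\tau^2<\Delta$, which implies $p<p^*:=\Delta/\sigma_1^2\le1/32$. Let $H=\{Z>z^*\}$, so that $\Pp[H]\ge p\pi$. Let $\alpha=2\Delta/b$, which is at most $\pi/4$ by Lemma \ref{lem:regimes}, and set
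\[
\xi=p+p\alpha\Big(\frac{\1_H}{\Pp[H]}-1\Big)\in\Big[0,\,p+\frac14\Big].
\]
This has mean $p$. It is feasible because, by \eqref{eq:above},
\[
\E[(\xi-p)Z]=p\alpha\big(\E[Z|H]-\E Z\big)\ge p\alpha\Big(\frac b2-p\Delta\Big)=p\Delta(1-p\alpha)\ge p(1-p)\Delta .
\]
For $p\le1/2$, we have $d(\xi\|p)\le3|\xi-p|^{3/2}/\sqrt p$. Indeed, if $\xi\le2p$ this follows from $d(\xi\|p)\le2(\xi-p)^2/p$, and if $\xi>2p$ it follows from $d(\xi\|p)\le\xi\log(\xi/p)\le\xi^{3/2}/\sqrt p$. Using $\pi\ge b\sigma_1^2/4$, we obtain
\[
\Ilm(p)\le\frac{3(p\alpha)^{3/2}}{\sqrt p}\Big(\frac1{\sqrt{\Pp[H]}}+1\Big)\le6\alpha^{3/2}\sqrt{\frac p\pi}\lesssim r\sqrt{\frac p{p^*}} .
\]
Since $r\le2G\le2F$, these values of $p$ satisfy $\Ilm(p)\lesssim G$ and contribute $\lesssim F$ to the integral. \qed

\section*{AI Declaration}

This paper, including its proofs, was produced by an AI system and has not been independently refereed. No step relies on computer calculations.

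\end{document}
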